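\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\an}{\mathrm{an}}

\title{Matching the best tree-structured variational approximation in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured variational inference replaces a posterior by the closest Markov random field on a given graph. For log-concave posteriors, global computational guarantees for this nonparametric problem have been confined to product and star-structured families, which are convex at the level of transport maps. We give an algorithm for every tree, and more generally for every graph of bounded treewidth. From gradient evaluations, it builds an explicit triangular flow whose Kullback--Leibler divergence to the posterior is at most the structured optimum plus $\epsilon$. Its running time is $(d\kappa/\epsilon)^{O(w)}$ in dimension $d$, condition number $\kappa$ and treewidth $w$. No weak dependence, and no regularity of a minimizer, is assumed. The flow may lie outside the structured family, and we prove that this freedom is necessary: returning a nearly optimal Markov chain takes exponentially many queries, even when the Hessian of the potential is arbitrarily close to the identity.
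\end{abstract}

\section{Introduction}

Consider a Bayesian model with parameters $z=(z_1,\dots,z_d)$ and posterior $\pi\propto e^{-V}$. Markov chain Monte Carlo returns to $V$, and hence to the data, for each new draw. Variational inference (VI) consults $V$ only during training. Its product is a self-contained distribution that can be sampled exactly and has a normalized density.

In \emph{structured} VI \citep{SJ95,WJ08}, the approximation is a Markov random field on a graph $\cG$ with vertex set $[d]$. Let $\cC_\cG$ be the set of probability densities
\[
 \nu(z)=\prod_{D}\varphi_D(z_D)\,,
\]
where $D$ runs over the cliques of $\cG$, including single vertices, and each $\varphi_D$ is a Borel function with values in $[0,\infty)$. The best accuracy available in this family is
\begin{equation}\label{eq:svi}
 \OPT_\cG:=\inf_{\nu\in\cC_\cG}\kl{\nu}{\pi}\,.
\end{equation}
The empty graph gives mean-field VI, and a path gives the Markov chain approximations used for time series.

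\citet{SWZCP25} asked whether \eqref{eq:svi} admits a polynomial-time algorithm when $\cG$ is a tree. They treated the star. There the Knothe--Rosenblatt maps of the family form a convex set, and they analyzed a projected gradient method under domination and regularity assumptions. They pointed out that convexity can fail on other trees and left that case open. The convex surrogate that they proposed is less expressive than the tree family.

Their question has two readings.
\begin{enumerate}
\item[(a)] \textbf{Reaching the optimal accuracy.} Can we efficiently construct a tractable distribution whose divergence from $\pi$ is at most $\OPT_\cG+\epsilon$?
\item[(b)] \textbf{Staying in the family.} Can that distribution be required to belong to $\cC_\cG$?
\end{enumerate}
In learning theory these would be called the improper and the proper problem. We settle both.

\subsection{Contributions}

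\paragraph{An algorithm for all graphs of bounded treewidth.}
The answer to (a) is yes. For a strongly log-concave and log-smooth posterior with condition number $\kappa$, and a graph of treewidth $w\ge1$, we compute in time $(d\kappa/\epsilon)^{O(w)}$ a distribution $\hat\mu$ with
\[
 \kl{\hat\mu}{\pi}\le\OPT_\cG+\epsilon\,.
\]
It can be sampled, and its density evaluated, without access to $V$ (Theorem~\ref{thm:main}). The posterior need not have any graphical structure. The algorithm needs an ordering of the variables but not the graph, so one run competes with many graphs. For example, it competes with the Markov chains in all $d!$ orders at once. On the star, the output is itself star-structured.

\paragraph{An obstruction arbitrarily close to the Gaussian.}
The answer to (b) is no, however weak the dependence in $\pi$. There are arbitrarily small perturbations of the standard Gaussian on $\R^4$ with two distinct optimal Markov chain approximations. We deduce that returning a Markov chain on $\R^d$ within $cd$ of the optimum takes $e^{cd}$ queries (Theorem~\ref{thm:lower}). Thus no diagonal dominance condition makes the proper problem tractable on all trees.

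\paragraph{Combining convexity with low rank.}
Triangular maps form a convex set on which the objective is convex, but their discretization has exponential dimension. Maps of tree-structured measures can be described concisely, but form a non-convex set. We show that every structured density, however irregular, is nearly matched by a triangular map whose slopes are tensors of low rank. We then run gradient descent on the large convex set and compress each iterate to a polynomially larger rank. Compression may change an iterate a great deal, but it can barely increase the distance to any tensor of low rank. The convergence proof needs only this property.

\subsection{Related work}

\paragraph{Variational inference for log-concave targets.}
The mean-field minimizer was analyzed by \citet{LMY24}. Computational guarantees are due to \citet{AL24}, \citet{LZ24} and \citet{JCP25}. The last of these optimizes over piecewise linear transport maps. The closest work to ours is \citet{SWZCP25}, which extends that approach to the star. We use the same ramp functions as these two papers. Convexity of the objective in a transport map was used for Bayesian computation by \citet{KMMC13}. Our output is an inverse autoregressive flow \citep{K16} with piecewise linear components.

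\paragraph{Low-rank tensor methods.}
Tensor trains \citep{O11} have been used to approximate a posterior density or its square root, and then to build transport maps or base measures for flows \citep{DAFS20,CD22,KLZ23}. Those approximations are accurate when the function being compressed is close to low rank. Here only the comparison map has low rank, and neither $\pi$ nor the gradients need be compressible.

Our compression step adapts known ideas. It is the sweep of \citet{O11}, which \citet[Theorem~B.2]{B24}, following \citet{C10}, used for improper agnostic learning of matrix product states from quantum copies. See \citet{CC26} for the proper version of that problem. We estimate the required Gram matrices from pairs of queries with a common suffix, as in \citet{KM93}. The use of thresholding at an enlarged sparsity or rank in optimization appears in \citet{JTK14} and \citet{LB20}.

\paragraph{Information and lower bounds.}
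Our discretization lemma is a form of the principle of irrelevant information of \citet{B64}. The non-uniqueness example rests on a signaling effect of the kind found by \citet{W68}. The query bound then hides a direction from the oracle, a classical device \citep{NY83} that \citet{PJC26} recently applied to Gaussian VI.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\rho$ for the standard Gaussian on $\R$. A \emph{tensor} is a function $f:[N]^n\to\R$. Inner products and norms $\|\cdot\|$ of tensors are taken under the uniform probability measure. We say that $f$ has \emph{rank at most $W$} if, for each $1\le i<n$, the matrix with rows indexed by the first $i$ arguments and columns by the others has rank at most $W$. A \emph{tensor train of size $r$} is a representation $f(k)=A_1(k_1)\cdots A_n(k_n)$ by matrices with at most $r$ rows and columns.

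Time counts gradient evaluations, draws of uniform random variables, and real arithmetic operations. Diagonalizing a symmetric matrix is charged a polynomial in its dimension. The output of an algorithm is determined by its random seed and the answers to its queries.

\section{Structured variational inference on general graphs}\label{sec:theory}

We assume that $V\in C^2(\R^d)$ and that, for known $0<\alpha\le\beta$,
\begin{equation}\tag{\textbf{A}}\label{A}
 \alpha I\preceq\nabla^2V\preceq\beta I\,,\qquad |\nabla V(0)|^2\le\alpha d\,.
\end{equation}
The second condition fixes the origin and can be arranged by ordinary gradient descent. Put $\kappa=\beta/\alpha$. The results of this section are proved in Appendix~\ref{app:theory}.

\subsection{The main guarantee}

For $v\in[d]$, let $K_v$ be the connected component of $v$ in the subgraph of $\cG$ induced on $\{v,\dots,d\}$. Let $S_v\subseteq[v-1]$ be the set of vertices outside $K_v$ that have a neighbor in $K_v$. The \emph{width} of the labeled graph is $\max_v|S_v|$. This is the usual induced width for eliminating $d,d-1,\dots,1$ in turn. Its minimum over labelings is the treewidth, and for fixed treewidth an optimal labeling can be found in linear time \citep{Bod96}.

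We also allow the user to restrict the dependencies of the output. Let $\cH$ be a rooted forest on $[d]$ in which parents have smaller labels than their children, and let $\an(v)$ be the set of strict ancestors of $v$. Call $\cG$ \emph{adapted} to $\cH$ if each edge of $\cG$ joins a vertex to one of its ancestors. Every graph is adapted to the default choice $1\to2\to\cdots\to d$.

\begin{theorem}[Matching the structured optimum]\label{thm:main}
Assume \eqref{A}. Given $\cH$, an integer $w\ge1$, and $\epsilon,\delta\in(0,1/2]$, a randomized algorithm running in time $(d\kappa/\epsilon)^{O(w)}\log(1/\delta)$ returns a probability density $\hat\mu$ with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, simultaneously for all graphs $\cG$ of width at most $w$ adapted to $\cH$,
\[
 \kl{\hat\mu}{\pi}\le\OPT_\cG+\epsilon\,.
\]
\item[(ii)] The density is specified by $(d\kappa/\epsilon)^{O(w)}$ numbers. From these numbers alone, one can draw an exact sample or evaluate $\hat\mu(z)$ in time $(d\kappa/\epsilon)^{O(w)}$.
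\item[(iii)] It factorizes as $\hat\mu(z)=\prod_v\hat\mu_v(z_v\mid z_{\an(v)})$.
\end{enumerate}
The constants in the exponents are universal.
\end{theorem}

Equivalently, the evidence lower bound of $\hat\mu$ is at least the best one over $\cC_\cG$, less $\epsilon$. The error is additive even when $\OPT_\cG$ is of order $d$. We do not need the infimum in \eqref{eq:svi} to be attained.

\subsection{Examples}

\paragraph{Arbitrary trees.}
A tree labeled outward from a root has width one, so Theorem~\ref{thm:main} applies with no restriction on degree or depth. A balanced labeling also makes the output sparse.

\begin{corollary}[Trees]\label{cor:tree}
Assume \eqref{A} and let $\cG$ be any tree. In time $\mathrm{poly}(d,\kappa,1/\epsilon)\log(1/\delta)$, one can compute a Bayesian network $\hat\mu$ with at most $2\log_2d+1$ parents per variable such that $\kl{\hat\mu}{\pi}\le\OPT_\cG+\epsilon$ with probability at least $1-\delta$. Sampling and density evaluation take polynomial time.
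\end{corollary}

\paragraph{Unknown structure.}
A connected subset of a path has at most two outside neighbors. Hence every path on $[d]$ has width at most two, in whatever order it visits the vertices. One run with $w=2$ and the default forest therefore matches the best Markov chain in the best order. Likewise, a disjoint union of cliques of size at most $w+1$ has width at most $w$. So one run matches block mean-field VI over all partitions into blocks of that size.

\paragraph{The star.}
When $\cG$ and $\cH$ are both the star with root $1$, part (iii) says that $\hat\mu\in\cC_\cG$.

\begin{corollary}[Stars]\label{cor:star}
Assume \eqref{A}, and let $\pi^\star$ be the star-structured minimizer. In time $\mathrm{poly}(d,\kappa,1/\epsilon)\log(1/\delta)$, one can compute a star-structured $\hat\mu$ such that, with probability at least $1-\delta$,
\[
 \frac\alpha2\,W_2^2(\hat\mu,\pi^\star)\le\kl{\hat\mu}{\pi}-\kl{\pi^\star}{\pi}\le\epsilon\,.
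\]
\end{corollary}

The guarantees of \citet[Theorems~3.6 and~3.8]{SWZCP25} use far fewer parameters. They require strengthened root domination, as well as differentiability and a growth bound for the unknown optimal map. Corollary~\ref{cor:star} requires none of these, and it accounts for Monte Carlo error.

\subsection{Hardness of staying in the family}

For $0<\eta\le1/2$, define on $\R^4$
\begin{equation}\label{eq:U}
 U(z)=\tfrac12|z|^2-\eta\,\bigl(z_1z_3+z_2z_4+\tanh^2(z_3)\tanh(z_4)\bigr)\,.
\end{equation}
Its Hessian is uniformly within $O(\eta)$ of the identity. It is invariant under the reflection $\mathsf R(z)=(-z_1,z_2,-z_3,z_4)$.

\begin{proposition}[Symmetry breaking at every coupling strength]\label{prop:break}
For every $\eta\in(0,1/2]$, problem \eqref{eq:svi} for $\pi_U\propto e^{-U}$ and the path $1-2-3-4$ has a minimizer that is not invariant under $\mathsf R$.
\end{proposition}

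The mechanism lies in the tails. When $z_2$ is large, the chain passes this information to $z_4$ by making $|z_3|$ large. A symmetric solution would then have a large conditional variance of $z_3$ given $z_2$. Once this variance exceeds $\eta^{-2}$, it pays to favor a common sign for $z_1$ and $z_3$. Many copies of the example give exponentially many minimizers, and a hidden perturbation can select among them.

\begin{theorem}[Exponential query complexity of the proper problem]\label{thm:lower}
For every $\eta_0\in(0,1)$ there is $c>0$ with the following property. Let $\cG$ be a forest containing $m\ge1/c$ vertex-disjoint paths on four vertices. Consider the $C^2$ potentials with
\begin{equation}\label{eq:near}
 \nabla V(0)=0\,,\qquad \sup_z\max_i\sum_j\bigl|(\nabla^2V(z)-I)_{ij}\bigr|\le\eta_0\,.
\end{equation}
Suppose that a randomized algorithm queries $(V,\nabla V,\nabla^2V)$ at no more than $q$ points. Suppose that, for each such $V$, it returns with probability at least $1/2$ some $\hat\nu\in\cC_\cG$ with $\kl{\hat\nu}{\pi}\le\OPT_\cG+cm$. Then $q\ge e^{cm}$.
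\end{theorem}

For a path, $m=\lfloor d/4\rfloor$. The potentials in \eqref{eq:near} satisfy \eqref{A} with $\kappa=(1+\eta_0)/(1-\eta_0)$. Thus, for every fixed $\kappa>1$, question (a) has polynomial complexity and question (b) has exponential complexity. The separation uses no complexity-theoretic assumption.

\section{Computational guarantees via low-rank transport maps}\label{sec:comp}

After truncation and rescaling, it suffices to work on the unit cube. In this section we assume only that
\begin{equation}\tag{\textbf{B}}\label{B}
 V\text{ is convex and }C^1\text{ on }[0,1]^d\,,\qquad \max_v|\partial_vV|\le L\,,\qquad L\ge1\,.
\end{equation}
All densities in this section are supported on $[0,1)^d$. Up to an additive constant, the objective is
\[
 F(\nu)=\int V\nu+\int\nu\log\nu\,.
\]
Fix an integer $N\ge\max(L,2)$. Let $I_j=[(j-1)/N,j/N)$, and put $c(t)=j$ for $t\in I_j$. We apply $c$ to vectors coordinatewise. Throughout, $X$ is uniform on the cube and $C=c(X)$. Proofs are in Appendix~\ref{app:comp}.

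\subsection{From structured measures to structured histograms}

A structured density may transmit information through the fine digits of its coordinates. Averaging it over grid cells can therefore destroy its Markov property. We instead select one representative value in each interval.

\begin{lemma}[Discretization without regularity]\label{lem:hist}
Assume \eqref{B}. For every graph $\cG$ and every $\nu\in\cC_\cG$ with $F(\nu)<\infty$, there is $\nu'\in\cC_\cG$ whose factors depend on $z$ only through $c(z)$, and which satisfies $F(\nu')\le F(\nu)+dL/N$.
\end{lemma}

The new density need not be close to $\nu$. Only its objective value is controlled, which is why no regularity theory is needed.

\subsection{A convex family with low-rank comparison points}

Let
\[
 \Delta=\Bigl\{s\in\R^N: s_j\ge\tfrac1N\text{ for all }j,\ \ \tfrac1N\textstyle\sum_js_j=1\Bigr\}\,.
\]
Let $\Theta$ be the set of families $\theta=(\theta_v)_{v\in[d]}$ of tensors $\theta_v(k,j)$, with $k\in[N]^{\an(v)}$ and $j\in[N]$, such that every $\theta_v(k,\cdot)$ lies in $\Delta$. The arguments are ordered by increasing ancestor label, with $j$ last. Using the ramps $\chi_j(t)=\min\{1,(Nt-j+1)_+\}$, define
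\begin{equation}\label{eq:T}
 T^\theta_v(x)=\frac1N\sum_{j=1}^N\theta_v\bigl(c(x_{\an(v)}),j\bigr)\,\chi_j(x_v)\,.
\end{equation}
As a function of $x_v$, this is an increasing bijection of $[0,1)$ with slope $\theta_v(c(x_{\an(v)}),j)$ on $I_j$. So $T^\theta$ can be inverted one coordinate at a time, and the law $\mu_\theta$ of $T^\theta(X)$ has density
\begin{equation}\label{eq:density}
 \mu_\theta(z)=\prod_v\theta_v\bigl(c(x_{\an(v)}),c(x_v)\bigr)^{-1}\,,\qquad z=T^\theta(x)\,.
\end{equation}
Since $x_{\an(v)}$ is determined by $z_{\an(v)}$, the $v$th factor is a conditional density of $z_v$ given $z_{\an(v)}$.

The map $T^\theta$ is linear in $\theta$. Hence
\[
 \Phi(\theta):=F(\mu_\theta)=\E V(T^\theta(X))-\sum_v\E\log\theta_v(C_{\an(v)},C_v)
\]
is convex on $\Theta$. The tangent inequalities for $V$ and $-\log$ give
\begin{equation}\label{eq:subgrad}
 \Phi(\theta')\ge\Phi(\theta)+\sum_v\langle g^\theta_v,\theta'_v-\theta_v\rangle\,,
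\end{equation}
where
\begin{equation}\label{eq:g}
 g^\theta_v(k,j)=\E\bigl[\partial_vV(T^\theta(X))\,\chi_j(X_v)\bigm|C_{\an(v)}=k\bigr]-\frac1{\theta_v(k,j)}\,.
\end{equation}
One conditional draw of $X$ and one gradient evaluation yield an unbiased estimate of any entry of $g_v^\theta$. This estimate is bounded by $L+N\le2N$.

The dimension of $\Theta$ can be exponential. The next result shows that we only need to compete with its points of low rank.

\begin{proposition}[Low-rank comparison map]\label{prop:rank}
Assume \eqref{B}. Let $\cG$ be adapted to $\cH$ and have width at most $w$, and let $\nu\in\cC_\cG$ satisfy $F(\nu)<\infty$. There is $\theta^\star\in\Theta$ such that every $\theta^\star_v$ has rank at most $N^w$ and
\[
 \Phi(\theta^\star)\le F(\nu)+3dL/N\,.
\]
\end{proposition}

Indeed, when a structured histogram is sampled sequentially, the noise up to a given time affects a given later coordinate only through the cells of at most $w$ vertices. Averaging over the fine part of the noise preserves this bottleneck. By convexity, it costs little in the objective.

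\subsection{Compressing a tensor from noisy evaluations}

\begin{lemma}[Compression]\label{lem:trunc}
Let $Y:[N]^n\to\R$. Suppose that for any $k$ we can draw, with fresh randomness, a variable with mean $Y(k)$ and absolute value at most $M$. For an integer $r\ge1$ and $\delta'\in(0,1/2]$, one can compute a tensor train $\hat Y$ of size $r$, using $\mathrm{poly}(n,N,r)\log(1/\delta')$ draws and operations, with the following property. With probability at least $1-\delta'$,
\begin{equation}\label{eq:fejer}
 \|\hat Y-f\|^2\le\|Y-f\|^2+5nM^2\sqrt{W/r}
\end{equation}
for all $W\ge1$ and all tensors $f$ of rank at most $W$ with $\|f\|\le M$.
\end{lemma}

The lemma places no rank condition on $Y$, and it does not assert that $\hat Y$ is close to $Y$.

\subsection{A compressed gradient descent algorithm}

Set
\[
 \gamma=N^{-3}\,,\qquad \tau=N^5\,,\qquad r=400\,d^2N^{w+12}\,,\qquad \delta'=\delta/(d\tau)\,.
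\]
Start from $\theta^0\equiv1$. For $t=0,\dots,\tau-1$ and each $v\in[d]$, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:trunc} to $Y_v^t=\theta^t_v-\gamma g_v^{\theta^t}$, using the one-sample estimate of \eqref{eq:g}. Store the resulting tensor train $\hat Y^t_v$.
\item Define $\theta^{t+1}_v(k,\cdot)$ as the Euclidean projection of $\hat Y_v^t(k,\cdot)$ onto $\Delta$.
\end{enumerate}
Return $\bar\theta=\tau^{-1}\sum_{t<\tau}\theta^t$, represented by the stored tensor trains.

The second step is carried out on demand. When a row $\theta_v^{t+1}(k,\cdot)$ is needed, we evaluate $N$ entries of $\hat Y_v^t$ and project onto the simplex $\Delta$ by sorting. This involves neither $V$ nor any earlier iterate.

\begin{theorem}[Global guarantee on the cube]\label{thm:cube}
Assume \eqref{B}. The algorithm runs in time $(dN)^{O(w)}\log(1/\delta)$. With probability at least $1-\delta$,
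\[
 F(\mu_{\bar\theta})\le\inf_{\nu\in\cC_\cG}F(\nu)+6dL/N
\]
for all $\cG$ of width at most $w$ adapted to $\cH$. The storage for $\mu_{\bar\theta}$, and the cost of sampling it or evaluating its density, are $(dN)^{O(w)}$.
\end{theorem}

Strong convexity and smoothness play no part here. Theorem~\ref{thm:main} uses them only to find a suitable cube and a bound $L$.

\section{Going beyond a fixed ordering}

The accuracy of the best approximation on any graph of bounded treewidth can be reached in polynomial time, although the optimizer itself can take exponentially many queries to find. The exponents in our bounds are large, and we have not optimized them. The theorems concern tractability and make no claim about practical speed.

Two questions remain open. First, a single run covers all paths and all trees labeled outward from a root, but not all trees. The entropy term need not be convex along a segment joining maps that are triangular in different orders, so covering all trees at once needs another idea. Second, the output of Corollary~\ref{cor:tree} has $O(\log d)$ parents per variable. We do not know whether a number depending only on $\kappa$ suffices.

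\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\subsection{The main guarantee and the examples}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce to Theorem~\ref{thm:cube}, whose proof in Appendix~\ref{app:comp} does not use this appendix.

Let $z^\star$ minimize $V$. By \eqref{A}, $|z^\star|^2\le d/\alpha$ and
\[
 \tfrac\alpha2|z-z^\star|^2\le V(z)-V(z^\star)\le\tfrac\beta2|z-z^\star|^2\,.
\]
Comparing with Gaussian integrals gives
\[
 \kl{\mathcal N(z^\star,I/\beta)}{\pi}\le\tfrac d2\log\kappa\,,\qquad
 \E_\pi e^{\alpha|z-z^\star|^2/4}\le(2\kappa)^{d/2}\,.
\]
Product densities belong to every $\cC_\cG$. So in \eqref{eq:svi} we may restrict to $\nu$ with $\kl\nu\pi\le d\kappa$. For such $\nu$, the Donsker--Varadhan inequality gives
\[
 \tfrac\alpha4\,\E_\nu|z-z^\star|^2\le d\kappa+\tfrac d2\log(2\kappa)\le2d\kappa\,.
\]
Hence $\E_\nu|z|^2\le18d\kappa/\alpha$.

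Put $p_0=(\epsilon/(12d\kappa))^2$, $R^2=18d\kappa/(\alpha p_0)$ and $B=[-R,R)^d$. Markov's inequality gives $p:=\nu(B^c)\le p_0$. The conditioned density $\nu_B$ is in $\cC_\cG$, because the indicator of $B$ is a product. If $H$ denotes the binary entropy, then
\[
 \kl\nu\pi=(1-p)\,\kl{\nu_B}\pi+p\,\kl{\nu_{B^c}}\pi-H(p)\,,
\]
with the middle term absent when $p=0$. Since $H(p)\le2\sqrt p$ and $p\le1/2$,
\begin{equation}\label{eq:box}
 \kl{\nu_B}\pi\le\kl\nu\pi+2pd\kappa+4\sqrt p\le\kl\nu\pi+\epsilon/2\,.
\end{equation}

The potential $x\mapsto V(R(2x-\mathbf 1))$ is convex on the cube. Its partial derivatives are bounded by
\[
 2R\bigl(\sqrt{\alpha d}+\beta R\sqrt d\bigr)\le L:=4\kappa\sqrt d\,\alpha R^2=(d\kappa/\epsilon)^{O(1)}\,.
\]
This change of variables preserves factorizations. For densities on $B$, it turns $\kl\cdot\pi$ into $F$ plus a constant. Apply Theorem~\ref{thm:cube} with $N=\lceil12dL/\epsilon\rceil$, and map the output back to $B$. Together with \eqref{eq:box}, this proves (i) and (ii). Part (iii) follows from \eqref{eq:density}.
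\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
We use a standard variant of the centroid decomposition. Start with $K=[d]$. Given a connected set $K$ with at most two outside neighbors, let $o$ be a centroid of $K$. If $K$ has at most one outside neighbor, select $o$. Otherwise, select the vertex closest to $o$ on the path joining the two outside neighbors. Delete the selected vertex and recurse on the components, whose selected vertices become its children in $\cH$.

Each component again has at most two outside neighbors. A component that does not contain $o$ has size at most $|K|/2$. A component that contains $o$ has only one outside neighbor, so it is halved at the next step. Sizes therefore halve every two steps, and $|\an(v)|\le2\log_2d+1$.

Label parents before children. Then $K_v$ is the set in which $v$ was selected, so the width is at most two. When the first endpoint of an edge is selected, the other lies in the same set and becomes a descendant. Thus $\cG$ is adapted to $\cH$, and Theorem~\ref{thm:main} applies with $w=2$.
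\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
The second inequality is Theorem~\ref{thm:main} with $w=1$. For the first, we use \citet[Proposition~3.1 and Theorem~3.2]{SWZCP25}: the increasing triangular maps from $\rho^{\otimes d}$ to star-structured measures form a convex set, on which $T\mapsto\kl{T_\#\rho^{\otimes d}}\pi$ is $\alpha$-convex in $L^2(\rho^{\otimes d})$ and has a unique minimizer $T^\star$. If $\hat T$ is the map of $\hat\mu$, the objective gap is therefore at least $\frac\alpha2\|\hat T-T^\star\|_{L^2}^2\ge\frac\alpha2W_2^2(\hat\mu,\pi^\star)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Write $y=z_2$, $u=z_3$ and $h_u=\tanh^2u$. For $h\in[0,1]$, define
\[
 \Lambda(h,t)=\log\int e^{tz+\eta h\tanh z}\,\rho(\dd z)\,,\qquad
 \Lambda^*(h,b)=\sup_t\,\{tb-\Lambda(h,t)\}\,.
\]
Let $\rho_{h,t}$ be the corresponding tilted probability measure. The function $\Lambda$ is smooth, strictly convex in $t$, and within $\eta$ of $t^2/2$. Hence $\Lambda^*$ is smooth and within $\eta$ of $b^2/2$. Moreover, $\Lambda^*(h,b)$ is the minimum of $\kl q\rho-\eta h\int\tanh\,\dd q$ over laws $q$ with mean $b$. It is attained at $\rho_{h,t}$ with $t=\partial_b\Lambda^*(h,b)$.

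\emph{Step 1: eliminating the end vertices.}
A Markov chain $\nu$ with finite divergence from $\pi_U$ has finite second moments. Write it as $\lambda(\dd y,\dd u)\,\nu_1(\dd z_1\mid y)\,\nu_4(\dd z_4\mid u)$, and let $a(y)$ and $b(u)$ be the means of the two kernels. Put
\begin{align*}
 k(y,a;u,b)&=\exp\bigl(\eta au+\eta by-a^2/2-\Lambda^*(h_u,b)\bigr)\,,\\
 \mathcal Z(a,b)&=\iint k\bigl(y,a(y);u,b(u)\bigr)\,\rho(\dd y)\,\rho(\dd u)\,.
\end{align*}
Since $\eta\le1/2$,
\begin{equation}\label{eq:kbound}
 k(y,a;u,b)\le\exp\bigl(1+(y^2+u^2-a^2-b^2)/4\bigr)\,.
\end{equation}
The Markov property gives $\E[z_1z_3]=\E[a(y)u]$ and $\E[z_2z_4]=\E[y\,b(u)]$. Also $\kl{\nu_1(\cdot\mid y)}\rho\ge a(y)^2/2$. By the chain rule and the Gibbs variational principle, for a constant $c_0$ independent of $\nu$,
\[
 \kl\nu{\pi_U}-c_0\ge\kl\lambda{\rho^{\otimes2}}-\int\log k\,\dd\lambda\ge-\log\mathcal Z(a,b)\,.
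\]
Given any Borel functions $a,b$, equality holds if $\lambda\propto k\,\rho^{\otimes2}$, $\nu_1(\cdot\mid y)=\mathcal N(a(y),1)$, and $\nu_4(\cdot\mid u)$ is the tilt $\rho_{h_u,t}$ with mean $b(u)$. This chain has finite second moments by \eqref{eq:kbound}. Thus any maximizer of $\mathcal Z$ yields a minimizer of \eqref{eq:svi}.

\emph{Step 2: existence.}
Let $\bar\R=[-\infty,\infty]$. By \eqref{eq:kbound}, $k$ extends continuously by zero to infinite $a$ or $b$. Consider pairs $(P,Q)$ of probability measures on $\R\times\bar\R$, each with first marginal $\rho$. These pairs form a weakly compact set. On it, $\iint k\,\dd P\,\dd Q$ is continuous, since $k$ is continuous and dominated by the $\rho^{\otimes2}$-integrable function $e^{1+(y^2+u^2)/4}$. Take a maximizing pair.

The function $(y,a)\mapsto\int k\,\dd Q$ is continuous, positive for finite $a$, and zero at $a=\pm\infty$. Its smallest maximizer $a(y)$ is finite and Borel. Replacing $P$ by the law of $(y,a(y))$ does not decrease the integral. Next make the same replacement for $Q$. The resulting functions $(a,b)$ maximize $\mathcal Z$. The same replacement argument shows that each is, almost everywhere, a pointwise maximizer given the other.

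\emph{Step 3: asymmetry.}
Suppose the associated minimizer is invariant under $\mathsf R$. Then $a(y)=\E[z_1\mid z_2=y]=0$ almost everywhere. Integrating out $y$ shows that, for almost every $u$, the value $b(u)$ maximizes $\eta^2b^2/2-\Lambda^*(h_u,b)$. It therefore solves
\begin{equation}\label{eq:fixed}
 b=\partial_t\Lambda(h_u,\eta^2b)\,.
\end{equation}
The density of $\rho_{h,t}$ relative to $\mathcal N(t,1)$ is at most $e^{2\eta}\le e$. So its variance is at most $e$, and $\eta^2\partial_t^2\Lambda\le e/4<1$. Also
\[
 \partial_h\partial_t\Lambda=\eta\,\mathrm{Cov}_{\rho_{h,t}}(z,\tanh z)>0\,.
\]
It follows that \eqref{eq:fixed} has a unique solution, which is bounded and strictly increasing in $h_u\in[0,1]$. After a change on a null set, $b$ is thus even, bounded, and strictly increasing in $|u|$.

Define the symmetric probability measures
\[
 \omega_y(\dd u)\propto\exp\bigl(\eta y\,b(u)-\Lambda^*(h_u,b(u))\bigr)\,\rho(\dd u)\,.
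\]
For almost every $y$, the value $a=0$ maximizes $e^{-a^2/2}\int e^{\eta au}\,\omega_y(\dd u)$. The second derivative at zero gives $\int u^2\,\dd\omega_y\le\eta^{-2}$. On the other hand, fix $M>0$ and compare the masses of $[-M,M]$ and $[M+1,M+2]$. For $y>0$ this gives
\[
 \omega_y([-M,M])\le C_M\,e^{-\eta y\,(b(M+1)-b(M))}\,,
\]
with $C_M$ independent of $y$. Hence $\int u^2\,\dd\omega_y\to\infty$ as $y\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the potentials.}
Choose $\eta$ so that the absolute row sums of $\nabla^2U-I$ are at most $\eta_0/2$. Let $\nu^+$ be the minimizer from Proposition~\ref{prop:break}. Then $\nu^-=\mathsf R_\#\nu^+$ is a different minimizer. Antisymmetrizing and rescaling a test function that separates them gives $g\in C_c^\infty(\R^4)$ and $\xi\in(0,1/2]$ with
\[
 g\circ\mathsf R=-g\,,\qquad |g|\le1\,,\qquad \int g\,\dd\nu^\pm=\pm2\xi\,.
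\]
Let $P_1,\dots,P_m$ be the disjoint paths, with coordinates listed in path order. For $s\in\{\pm1\}^m$, define
\begin{gather*}
 V_0(z)=\sum_iU(z_{P_i})+\frac12\sum_{v\notin\bigcup_iP_i}z_v^2\,,\qquad
 M_s(z)=\frac1m\sum_is_i\,g(z_{P_i})\,,\\
 V_s=V_0-\eta'm\,(M_s-\xi)_+^3\,.
\end{gather*}
Let $B_g$ bound the first and second partial derivatives of $g$. The absolute row sums of the Hessian of $m(M_s-\xi)_+^3$ are at most $12B_g+24B_g^2$. Take $\eta'=\eta_0/(24B_g+48B_g^2)$. Since $g(0)=0$ and $\nabla U(0)=0$, both $V_0$ and every $V_s$ satisfy \eqref{eq:near}. The numbers $\xi$ and $\eta'$ depend only on $\eta_0$.

\emph{Step 2: good solutions correlate with $s$.}
Let $F_s(\nu)=\int V_s\nu+\int\nu\log\nu$, and define $F_0$ likewise. Both are read as $+\infty$ when the corresponding divergence is infinite. Since $\cG$ is a forest, the marginal of any $\nu\in\cC_\cG$ on $P_i$ is a Markov chain. Relative entropy to a product measure is at least the sum of the marginal relative entropies. Hence each product
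\[
 \nu^s=\nu^{s_1}\otimes\dots\otimes\nu^{s_m}\otimes\rho^{\otimes(d-4m)}
\]
minimizes $F_0$ over $\cC_\cG$. Call the minimum $F_0^\star$. We have $\int M_s\,\dd\nu^s=2\xi$, so Jensen's inequality gives $F_s(\nu^s)\le F_0^\star-\eta'm\xi^3$. For any $\hat\nu\in\cC_\cG$,
\[
 F_s(\hat\nu)\ge F_0^\star-\eta'm\,\hat\nu(M_s>\xi)\,.
\]
If $c\le\eta'\xi^3/2$, an output that succeeds on $V_s$ must therefore satisfy
\begin{equation}\label{eq:success}
 \hat\nu(M_s>\xi)\ge\xi^3/2\,.
\end{equation}

\emph{Step 3: the signs stay hidden.}
Fix the random seed and run the algorithm on $V_0$. This determines at most $q$ query points and an output $\hat\nu$. Draw $s$ uniformly. For each fixed $z$, Hoeffding's inequality gives $\Pp(M_s(z)\ge\xi)\le e^{-m\xi^2/2}$.

Except with probability $qe^{-m\xi^2/2}$, the potentials $V_s$ and $V_0$ thus agree near every query point, and the two runs coincide. By Fubini's theorem and Markov's inequality, the fixed output $\hat\nu$ satisfies \eqref{eq:success} with probability at most $2\xi^{-3}e^{-m\xi^2/2}$. Averaging over the seed gives
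\[
 \tfrac12\le(q+2\xi^{-3})\,e^{-m\xi^2/2}\,.
\]
So $q\ge e^{m\xi^2/4}$ once $m$ exceeds a constant depending on $\xi$. Taking $c$ small enough completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:comp}}\label{app:comp}

\subsection{Construction of the comparison map}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Use the pointwise version $\nu=\prod_D\varphi_D$. Fix $v$, and write $t=z_v$ and $y=z_{[d]\setminus\{v\}}$. Let $m(t)=\int\nu(t,y)\,\dd y$. When $0<m(t)<\infty$, put
\[
 \nu(y\mid t)=\frac{\nu(t,y)}{m(t)}\,,\qquad
 A(t)=\int\bigl[V(t,y)+\log\nu(y\mid t)\bigr]\,\nu(y\mid t)\,\dd y\,.
\]
The function $A$ is bounded below by $\min V$, and the chain rule reads $F(\nu)=\int m\log m+\int Am$.

Let $p_j=\int_{I_j}m$. If $p_j>0$, choose $t_j\in I_j$ with $0<m(t_j)<\infty$ and $p_jA(t_j)\le\int_{I_j}Am$. Define
\[
 \nu'(t,y)=Np_j\,\nu(y\mid t_j)\qquad\text{for }t\in I_j\,,
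\]
and set $\nu'=0$ on the intervals with $p_j=0$. Jensen's inequality gives $\sum_jp_j\log(Np_j)\le\int m\log m$. Also $|V(t,y)-V(t_j,y)|\le L/N$ for $t\in I_j$. Therefore
\[
 F(\nu')\le\sum_jp_j\log(Np_j)+\sum_jp_jA(t_j)+L/N\le F(\nu)+L/N\,.
\]

The density $\nu'$ arises by substituting $t_{c(z_v)}$ for $z_v$ in each factor, with $t_j$ arbitrary when $p_j=0$, and multiplying by a function of $c(z_v)$. So $\nu'\in\cC_\cG$, and its factors depend on $z_v$ only through $c(z_v)$. The operation preserves this property for coordinates already treated. Apply it to $v=1,\dots,d$ in turn.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $\nu'$ be given by Lemma~\ref{lem:hist}.

\emph{Step 1: a sequential sampler.}
We first check that $S_v\subseteq\an(v)$. Let $u$ lie in the $\cH$-subtree rooted at $v$. A $\cG$-neighbor of $u$ is a descendant or an ancestor of $u$. So it lies in that subtree if its label is at least $v$, and in $\an(v)$ otherwise. By connectedness, $K_v$ lies in the subtree, and the inclusion follows.

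Every clique meeting $K_v$ is contained in $K_v\cup S_v$. Under $\nu'$, the conditional law of $z_{K_v}$ given all other coordinates therefore depends only on $c(z_{S_v})$. Since $S_v\subseteq[v-1]\subseteq[d]\setminus K_v$, we obtain
\[
 \nu'(z)=\prod_vq_v\bigl(z_v\mid c(z_{S_v})\bigr)\,,
\]
where each $q_v(\cdot\mid\ell)$ is a density on $[0,1)$. We take it to be uniform when the conditioning event is null.

Let $Q_v(\cdot\mid\ell)$ be its quantile function, with $Q_v(0\mid\ell)=0$ and $Q_v(1\mid\ell)=1$. Define recursively
\begin{equation}\label{eq:sampler}
 Z_v=Q_v(X_v\mid J_{S_v})\,,\qquad J_v=c(Z_v)\,.
\end{equation}
Then $Z\sim\nu'$. By induction, $J_{S_v}$ is a function of $X_{\an(v)}$. Set
\begin{align*}
 s_v(\ell,j)&=N\bigl[Q_v(\tfrac jN\mid\ell)-Q_v(\tfrac{j-1}N\mid\ell)\bigr]\,,\\
 \sigma_v(k,j)&=\E\bigl[s_v(J_{S_v},j)\bigm|C_{\an(v)}=k\bigr]\,,\\
 \theta_v^\star&=(1-\tfrac1N)\,\sigma_v+\tfrac1N\,.
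\end{align*}
The $s_v(\ell,j)$ are positive and average to one over $j$, so $\theta^\star\in\Theta$. In the definition of $\sigma_v$, conditioning on all of $C$ gives the same value.

\emph{Step 2: entropy.}
The interval between the quantiles of levels $(j-1)/N$ and $j/N$ has mass $1/N$ and length $s_v(\ell,j)/N$. Jensen's inequality on each such interval gives
\[
 \int q_v(t\mid\ell)\log q_v(t\mid\ell)\,\dd t\ge-\frac1N\sum_j\log s_v(\ell,j)\,.
\]
Take expectations at $\ell=J_{S_v}$, apply the conditional Jensen inequality, and sum over $v$. With tensors evaluated at $(C_{\an(v)},C_v)$, this yields the first inequality in
\begin{equation}\label{eq:entropy}
 \int\nu'\log\nu'\ge-\sum_v\E\log\sigma_v\ge-\sum_v\E\log\theta_v^\star\,.
\end{equation}
The second holds because $-\log\theta^\star_v\le-(1-\frac1N)\log\sigma_v$ and $-\E\log\sigma_v\ge-\log\E\sigma_v=0$.

\emph{Step 3: energy.}
Let $\bar Z=\E[Z\mid C]$. Convexity gives $\E V(\bar Z)\le\E V(Z)$. Define $T^\sigma$ by \eqref{eq:T}. For fixed $v$, put
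\[
 a_j=\E\bigl[Q_v(\tfrac jN\mid J_{S_v})\bigm|C\bigr]=\frac1N\sum_{i\le j}\sigma_v(C_{\an(v)},i)\,.
\]
Since $Q_v$ is monotone, $\bar Z_v\in[a_{C_v-1},a_{C_v}]$. The point $T_v^\sigma(X)$ lies in the same interval, whose expected length is $1/N$. Moreover,
\[
 T_v^{\theta^\star}(X)=(1-\tfrac1N)\,T_v^\sigma(X)+\tfrac1NX_v
\]
is within $1/N$ of $T_v^\sigma(X)$. Hence $\E|T_v^{\theta^\star}(X)-\bar Z_v|\le2/N$, and
\[
 \E V(T^{\theta^\star}(X))\le\E V(Z)+2dL/N\,.
\]
With \eqref{eq:entropy}, this gives $\Phi(\theta^\star)\le F(\nu')+2dL/N\le F(\nu)+3dL/N$.

\emph{Step 4: rank.}
Consider the cut of the arguments of $\theta_v^\star$ just after an ancestor $a\in\an(v)$. Let $K$ be the component of $v$ in the subgraph induced on $\{a+1,\dots,d\}$, and let $u_0=\min K$. Then $K=K_{u_0}$. So the set of outside neighbors of $K$ is $S:=S_{u_0}$, which satisfies $S\subseteq[a]$ and $|S|\le w$.

For $u\in K$ we have $K_u\subseteq K$, and hence $S_u\subseteq K\cup S$. Running \eqref{eq:sampler} through $K$ shows that $J_{S_v}$ is a function of $(J_S,X_{>a})$. We may therefore write
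\[
 (1-\tfrac1N)\,s_v(J_{S_v},j)+\tfrac1N=f(J_S,X_{>a},j)\,.
\]
The vector $J_S$ is a function of $X_{\le a}$, and the coordinates of $X$ remain independent given $C$. Thus
\[
 \theta^\star_v(C_{\an(v)},j)=\sum_{\ell\in[N]^S}\Pp(J_S=\ell\mid C_{\le a})\;\E\bigl[f(\ell,X_{>a},j)\bigm|C_{>a}\bigr]\,.
\]
This holds for every value of $C$. Fix the coordinates of $C$ outside $\an(v)$ arbitrarily. The identity then writes the matrix of this cut as a sum of at most $N^w$ matrices of rank at most one.
\end{proof}

\subsection{Compression and convergence}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
By scaling, take $M=1$. Then $\|Y\|\le1$. We estimate means by the median of means. For a variable with second moment at most one, it achieves error $1/(r^2N)$ with failure probability $\delta''$ from $O(r^4N^2\log(1/\delta''))$ samples. At most $n(rN)^2$ means will be estimated, each from fresh samples. With $\delta''=\delta'/(n(rN)^2)$, all estimates are accurate with probability at least $1-\delta'$. We work on this event.

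\emph{Step 1: the sweep.}
We construct spaces $\mathcal U_i$ of functions on $[N]^i$, of dimension at most $r$, starting from $\mathcal U_0=\R$. Given an orthonormal basis of $\mathcal U_{i-1}$, multiply its elements by the functions $\sqrt N\,\mathbf 1\{k_i=j\}$, $j\in[N]$. This gives an orthonormal basis $e=(e_1,\dots,e_m)^\top$ of $\mathcal U_{i-1}\otimes\R^N$, with $m\le rN$.

For $i<n$, let $k,k'\in[N]^i$ and $y\in[N]^{n-i}$ be independent and uniform. Define
\[
 b(y)=\E_k[Y(k,y)\,e(k)]\,,\qquad \Gamma=\E_y[b(y)\,b(y)^\top]\,.
\]
Then $\Gamma\succeq0$, and Bessel's inequality gives $\operatorname{tr}\Gamma\le1$. If $\tilde Y(k,y)$ and $\tilde Y'(k',y)$ are conditionally independent noisy evaluations, then
\[
 \tilde Y(k,y)\,\tilde Y'(k',y)\,e_p(k)\,e_q(k')
\]
has mean $\Gamma_{pq}$ and second moment at most one. Estimating the entries with $p\le q$ gives a symmetric $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_{\rm op}\le m/(r^2N)\le1/r$.

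Keep orthonormal eigenvectors $u$ for the $\min(r,m)$ largest eigenvalues of $\hat\Gamma$. The functions $u^\top e$ are the basis of $\mathcal U_i$. Let $\Pi$ be the projection of $\R^m$ onto the complement of the kept eigenvectors. For a unit vector $u$ in the range of $\Pi$, Weyl's inequality gives
\begin{equation}\label{eq:discard}
 u^\top\Gamma u\le\lambda_{r+1}(\hat\Gamma)+\frac1r\le\lambda_{r+1}(\Gamma)+\frac2r\le\frac3r\,.
\end{equation}

Let $Y_i$ be the orthogonal projection of $Y$ onto $\mathcal U_i\otimes\R^{[N]^{n-i}}$, so that $Y_0=Y$. At the last stage $i=n$, we have $Y_{n-1}=\sum_p\langle Y,e_p\rangle e_p$. Each coefficient is the mean of $\tilde Y(k)e_p(k)$, which has second moment at most one. Estimating the coefficients gives $\hat Y$ with $\|\hat Y-Y_{n-1}\|\le1/r$.

By construction, the row vector of basis functions of $\mathcal U_i$ has the form $A_1(k_1)\cdots A_i(k_i)$. So $\hat Y$ is a tensor train of size $r$, and all the evaluations above take polynomial time.

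\emph{Step 2: the discarded part is nearly orthogonal to low rank.}
In the notation of stage $i<n$,
\[
 (Y_{i-1}-Y_i)(k,y)=e(k)^\top\Pi\,b(y)\,.
\]
Let $f_1(k)$ and $f_2(y)$ have unit norm, and put $u=\Pi\,\E_k[f_1(k)e(k)]$. Then $|u|\le1$. By Cauchy--Schwarz and \eqref{eq:discard},
\[
 |\langle Y_{i-1}-Y_i,f_1\otimes f_2\rangle|=\bigl|\E_y[u^\top b(y)\,f_2(y)]\bigr|\le\sqrt{u^\top\Gamma u}\le\sqrt{3/r}\,.
\]
Now let $f$ have rank at most $W$ and norm at most one. Its singular values across the $i$th cut sum to at most $\sqrt W$. Hence $|\langle Y_{i-1}-Y_i,f\rangle|\le\sqrt{3W/r}$. Summing over $i$ gives
\[
 |\langle Y-Y_{n-1},f\rangle|\le(n-1)\sqrt{3W/r}\,.
\]

Since $Y_{n-1}$ is an orthogonal projection of $Y$,
\begin{align*}
 \|Y_{n-1}-f\|^2&=\|Y-f\|^2-\|Y-Y_{n-1}\|^2+2\langle Y-Y_{n-1},f\rangle\\
 &\le\|Y-f\|^2+2(n-1)\sqrt{3W/r}\,.
\end{align*}
As $\|Y_{n-1}-f\|\le2$, replacing $Y_{n-1}$ by $\hat Y$ adds at most $4/r+1/r^2\le5\sqrt{W/r}$. This proves \eqref{eq:fejer}, because $2\sqrt3\le5$.
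\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
The entries of any $\theta\in\Theta$ lie in $[1/N,N]$. So the noisy evaluations of $Y_v^t$ are bounded by $N+2\gamma N\le2N$. Apply Lemma~\ref{lem:trunc} with $M=2N$, conditionally on the past, to each of the $d\tau$ calls. With probability at least $1-\delta$, all calls satisfy \eqref{eq:fejer}. This event does not depend on $\cG$ or on a comparison density. For $W=N^w$, the error term in \eqref{eq:fejer} is at most
\[
 20\,dN^2\sqrt{N^w/r}=N^{-4}\,.
\]

Fix $\cG$ and $\nu\in\cC_\cG$ with $F(\nu)<\infty$, and let $\theta^\star$ be given by Proposition~\ref{prop:rank}. Put $D_t=\sum_v\|\theta_v^t-\theta_v^\star\|^2$. Each $\theta^\star_v$ has mean one and entries in $[0,N]$, so $\|\theta_v^\star\|^2\le N$ and $D_0\le dN$.

Projection onto $\Delta$ does not increase the distance to any row of $\theta^\star_v$. Using \eqref{eq:fejer}, then \eqref{eq:subgrad} and $\|g_v^{\theta^t}\|\le2N$, we get
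\begin{align*}
 D_{t+1}&\le\sum_v\|\theta_v^t-\gamma g_v^{\theta^t}-\theta_v^\star\|^2+dN^{-4}\\
 &\le D_t-2\gamma\bigl(\Phi(\theta^t)-\Phi(\theta^\star)\bigr)+5dN^{-4}\,.
\end{align*}
Sum over $t<\tau$ and use the convexity of $\Phi$:
\[
 \Phi(\bar\theta)-\Phi(\theta^\star)\le\frac{dN}{2\gamma\tau}+\frac{5dN^{-4}}{2\gamma}=\frac{3d}N\,.
\]
Since $L\ge1$, Proposition~\ref{prop:rank} gives $F(\mu_{\bar\theta})\le F(\nu)+6dL/N$. Take the infimum over $\nu$.

It remains to count operations. One row of one iterate costs $\mathrm{poly}(d,N,r)$. A noisy evaluation of $Y_v^t$ needs $d$ rows of $\theta^t$ and one gradient of $V$. By Lemma~\ref{lem:trunc}, the total time is $\mathrm{poly}(d,N,r)\log(1/\delta)=(dN)^{O(w)}\log(1/\delta)$. The output consists of at most $d\tau$ tensor trains of size $r$. Sampling by \eqref{eq:T}, or evaluating the density by \eqref{eq:density}, needs $d$ rows of each of the $\tau$ iterates and no access to $V$.
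\end{proof}

\end{document}
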